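# CONVERGENCE OF INFINITE ORDER FOR INTERIOR POINT ALGORITHMS ON SOLVABLE SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS, WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a predictor–corrector algorithm for solvable $P_*(\kappa)$ linear complementarity problems, including monotone ones, whose predictor is a straight line in the logarithms of the variables. An iteration takes two factorizations and at most three backsolves, and the optimal partition is never estimated. The distance $d_k$ to the solution set eventually satisfies $d_{k+1}\le\exp(-c\,d_k^{-\rho})$, with $c>0$ depending on the instance. Here $\rho$ may be taken arbitrarily close to $1$ if no strictly complementary solution exists, and to $1/2$ otherwise. Thus the Q-order is infinite, and accuracy $\varepsilon$ is reached in $k_0+\log^*(1/\varepsilon)$ iterations, with $k_0$ independent of $\varepsilon$. A second algorithm has infinite Q-order while eventually solving only one linear system per iteration. From a feasible, well-centered starting point, both need $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations. We assume exact real arithmetic, including exponentials and logarithms.

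**AMS subject classification:** 90C33, 90C51.

**Key words.** linear complementarity problem, interior point method, order of convergence, strict complementarity, central path.

## 1. Introduction

Let $Q,R\in\Re^{n\times n}$ and $b\in\Re^n$. The horizontal linear complementarity problem (LCP) asks for an element of
$$\mathcal F^*=\{(x,s)\in\Re^n_+\times\Re^n_+\mid xs=0,\ Qx+Rs=b\},\tag{1}$$
where $xs$ is the componentwise product. We assume throughout that $\mathcal F^*\neq\emptyset$ and that, for some $\kappa\ge0$,
$$Qu+Rv=0\ \Rightarrow\ u^{\rm T}v\ge-4\kappa\sum_{i:\,u_iv_i>0}u_iv_i.\tag{2}$$
This is the $P_*(\kappa)$ property of Kojima et al. [6]. Such problems are also called *sufficient*, see Väliaho [17], and $\kappa=0$ is the *monotone* case. A solution is *strictly complementary* if $x+s>0$.

Ye and Anstreicher [18] proved quadratic convergence of a predictor–corrector method for monotone LCPs that have a strictly complementary solution. Without such a solution, the usual first order methods cannot converge superlinearly, see Monteiro and Wright [12]. Mizuno [9] overcame this by estimating the optimal partition. Sturm [16] then removed the need for an estimate. His algorithm, for monotone LCPs with an interior point, uses two factorizations and three backsolves per iteration. Its iterates approach $\mathcal F^*$ with Q-order at least 1.5, and quadratically under strict complementarity.

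Later work raised the order by taking more derivatives of the trajectory. Stoer, Wechs and Mizuno [15] obtained arbitrarily high fixed orders for sufficient LCPs, and Liu and Potra [7] used high order steps in a wide neighborhood. With one factorization and $m$ backsolves per iteration, Potra and Stoer [14] reached Q-order $(m+1)/2$ in general and $m+1$ under strict complementarity. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [10] carried the approach to semidefinite optimization, under a regularity condition. In all these results, a fixed amount of work per iteration guarantees a finite order.

We show that this trade-off can be avoided. Let $d_k$ be the distance from the $k$-th iterate to $\mathcal F^*$. The Q-order is *infinite* if $d_{k+1}/d_k^{\,p}\to0$ for every $p$. We obtain the following.

- With no more factorizations or backsolves than in [16], eventually $d_{k+1}\le\exp(-c\,d_k^{-\rho})$ for positive constants $c$ and $\rho$. The iterates converge to a single solution, also with infinite Q-order. The asymptotic iteration count drops from $O(\log\log(1/\varepsilon))$ to $\log^*(1/\varepsilon)+O(1)$ (Theorem 4.2).
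- With eventually one factorization and one backsolve per iteration, $d_{k+1}\le\exp(-c\log^{3/2}(1/d_k))$, which is still infinite Q-order (Theorem 4.3). This gives a strong answer to the questions on higher orders and on a single factorization at the end of [16].

Neither algorithm needs $\kappa$, an interior feasible point, or an estimate of the partition. The idea is that every variable behaves like $1$, $\sqrt\mu$ or $\mu$ as the path parameter $\mu$ tends to zero. Its logarithm is therefore almost linear in $\log\mu$, and we extrapolate the logarithms. The predicted point violates the linear equations, but a single Newton step restores them, even after an exponentially large reduction of $\mu$.

Several ingredients are borrowed. The three orders of magnitude are known [11, 9, 5]. The slopes that we extrapolate are, up to an affine change, Tapia's indicators [2], whose limits on degenerate problems are studied in [12] and in the journal version of [16]. Permenter [13] applied Newton's method to the central path equations in logarithmic variables, and proved polynomial convergence for convex quadratic programs. Exponents are estimated from differences of logarithms in the polyhedral end games of Huber and Verschelde [4]. To our knowledge, the uniform estimate in part 3 of Theorem 3.1 and the resulting rates are new.

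Our results concern iterations that remain near the central path. An exact solution can be found by other means, such as rounding after the partition has been identified [5], and [15] also contains finitely terminating variants. Our global bounds are the classical ones; see Ma, Végh and Vladu [8] for a better dependence on $\kappa$. We count exponentials and logarithms as single operations and make no claim about bit complexity.

Section 2 contains two basic inequalities. Section 3 studies a neighborhood of the central path, independently of any algorithm. Section 4 presents the algorithms and proves their polynomiality, their local rates, and a matching limitation of the predictor. Section 5 lists open questions.

**Notation.** We write $z=(x,s)$ and $A=[\,Q\ \ R\,]$. Products, quotients, powers, exponentials and logarithms of vectors are componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. For $a\in\Re^n$ we put $\bar a:=(a,e-a)\in\Re^{2n}$. The number $\log^*y$ is the least $j\ge0$ such that the $j$-fold iterate of $\exp$, applied to $1$, is at least $y$. In asymptotic estimates, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the problem, the starting point and the parameter $\delta$ of Algorithm 1. In global iteration bounds they are absolute.

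## 2. Preliminaries

We start from any $z^0>0$ with $\|x^0s^0/\mu_0-e\|\le1/2$ for some $\mu_0>0$, for instance a positive multiple of $e$. After dividing $z$ and $b$ by $\sqrt{\mu_0}$, we may take $\mu_0=1$. Let $r:=Az^0-b$ and
$$\mathcal N:=\{(z,\mu)\mid z>0,\ 0<\mu\le1,\ Az=b+\mu r,\ \|xs/\mu-e\|\le\tfrac12\}.$$
Given $(z,\mu)$, we write $w:=xs/\mu$. On $\mathcal N$, the gap $x^{\rm T}s$ lies between $n\mu/2$ and $3n\mu/2$, and the residual is $\mu r$. We therefore say that accuracy $\varepsilon$ is reached when $\mu\le\varepsilon$. If $z^0$ is feasible, then $r=0$ and all points of $\mathcal N$ are strictly feasible.

The two lemmas below are versions of standard estimates, cf. [6]. Put $\chi:=\sqrt{3(1+2\kappa)}$.

**Lemma 2.1.** *Let $z>0$ and $\mu>0$ satisfy $e/2\le w\le3e/2$. For all $f,g\in\Re^n$, the system*
$$A(zp)=f,\qquad u+v=g\tag{3}$$
*has a unique solution $p=(u,v)$. If $p'=(u',v')$ satisfies $A(zp')=f$, then*
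$$\|p-p'\|\le\chi\,\|g-u'-v'\|.$$

**Proof:** Suppose first that $f=0$. Applying (2) to $(xu,sv)$ and using $u_iv_i\le g_i^2/4$, we get $\sum_iw_iu_iv_i\ge-\kappa\sum_iw_ig_i^2$. Hence
$$\sum_iw_i(u_i^2+v_i^2)\le(1+2\kappa)\sum_iw_ig_i^2,$$
and so $\|p\|\le\chi\|g\|$. In particular, the square system (3) is nonsingular. For general $f$, apply this bound to $p-p'$. □

**Lemma 2.2.** *Let $z^*\in\mathcal F^*$ and $K\ge1$ satisfy $z^*\le Kz^0$. For all $(z,\mu)\in\mathcal N$,*
$$\mu\,(x^{\rm T}s^0+s^{\rm T}x^0)+(1-\mu)(x^{\rm T}s^*+s^{\rm T}x^*)\le\tfrac92(1+4\kappa)Kn\mu.$$

**Proof:** Let $z':=\mu z^0+(1-\mu)z^*\ge0$. Then $A(z-z')=0$ and $(x-x')(s-s')\le xs+x's'$. By (2),
$$x^{\rm T}s'+s^{\rm T}x'=x^{\rm T}s+x'^{\rm T}s'-(x-x')^{\rm T}(s-s')\le(1+4\kappa)(x^{\rm T}s+x'^{\rm T}s').$$
The left side is the expression to be bounded. Finally, $x^{\rm T}s\le3n\mu/2$ and
$$x'^{\rm T}s'\le\mu\,(\mu+2K(1-\mu))\,(x^0)^{\rm T}s^0\le3Kn\mu.\qquad\square$$

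## 3. Trajectories in logarithmic coordinates

For $(z,\mu)\in\mathcal N$, let $a(z,\mu)$ be the vector $a\in\Re^n$ determined by
$$A(z\bar a)=\mu r.\tag{4}$$
This is system (3) with $f=\mu r$ and $g=e$. The vector $-z\bar a$ is the affine scaling direction. Equivalently, $\bar a$ is the derivative of $\log z$ with respect to $\log\mu$ along the trajectory on which $w$ is constant and $Az=b+\mu r$. We call $a(z,\mu)$ the vector of *tangent exponents*.

If $z,z'\in\mathcal F^*$, then $(x-x')(s-s')=-(xs'+x's)\le0$, so (2) forces $xs'=x's=0$. Thus $\mathcal F^*$ is convex, and at most one member of each pair $(x_i,s_i)$ is positive anywhere on $\mathcal F^*$. We split the $2n$ coordinates of $z$ into three sets:

- $J_0$ consists of the coordinates that are positive in some solution;
- $J_1$ consists of their complementary partners;
- $J_{1/2}$ consists of the remaining pairs.

A strictly complementary solution exists if and only if $J_{1/2}=\emptyset$. Define $\lambda\in\{0,\frac12,1\}^n$ by requiring that $\bar\lambda_j=\ell$ for $j\in J_\ell$, and put
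$$\sigma:=\begin{cases}\sqrt\mu&\text{if }J_{1/2}\ne\emptyset,\\ \mu&\text{if }J_{1/2}=\emptyset.\end{cases}$$
These objects appear only in the analysis. In this section, the subscripts $0$, $1/2$ and $1$ select the corresponding subvectors and columns of $A$.

### 3.1. Behavior of the individual variables

The next lemma is known, cf. [11, 9, 5]. We include a proof under our assumptions.

**Lemma 3.1.** *For $(z,\mu)\in\mathcal N$ with $\mu$ sufficiently small, $z_j=\Theta(\mu^{\bar\lambda_j})$ for all $j$.*

**Proof:** Apply Lemma 2.2 with a solution that is positive on all of $J_0$. This gives $z=O(1)$ and, for $\mu\le1/2$, also $z_1=O(\mu)$. Since $xs=\Theta(\mu)$, the claim follows on $J_0\cup J_1$.

Let $I$ contain the smaller coordinate of each pair, so that $z_I=O(\sqrt\mu)$. Put
$$P_I:=\{z'\ge0\mid Az'=b,\ z'_I=0\}\subseteq\mathcal F^*.$$
If $P_I$ is empty, then $\|Az'-b\|+\|z'_I\|$ is bounded away from zero on bounded subsets of $\Re_+^{2n}$. There are finitely many sets $I$, so this case does not occur for small $\mu$.

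By Hoffman's theorem [3], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Hence $\operatorname{dist}(z,\mathcal F^*)=O(\sqrt\mu)$. All solutions vanish on $J_{1/2}$, so $z_{1/2}=O(\sqrt\mu)$. The lower bound on $z_{1/2}$ follows from $xs=\Theta(\mu)$. □

### 3.2. Behavior of the linear equations

We now split $z$ into three parts that can be rescaled separately.

**Lemma 3.2.** *For $(z,\mu)\in\mathcal N$ with $\mu$ sufficiently small, we can write $z=z^*+y+q$, where $z^*\in\mathcal F^*$ and*
$$Ay=0,\qquad y_1=0,\qquad y=O(\sigma),\qquad Aq=\mu r,\qquad q=O(\mu).$$

**Proof:** Solutions are supported on $J_0$, so $b\in\operatorname{Img}A_0$. Put $q_1:=z_1$. The vector
$$\mu r-A_1z_1=A_0z_0+A_{1/2}z_{1/2}-b$$
lies in the image of $[\,A_0\ \ A_{1/2}\,]$, and it is $O(\mu)$ by Lemma 3.1. Let $(q_0,q_{1/2})$ be its least norm preimage under this fixed matrix. Then $Aq=\mu r$ and $q=O(\mu)$.

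Put $y_1:=0$ and $y_{1/2}:=z_{1/2}-q_{1/2}$. We have
$$A_{1/2}y_{1/2}=b-A_0(z_0-q_0)\in\operatorname{Img}A_0.$$
Let $y_0$ be the least norm solution of $A_0y_0=-A_{1/2}y_{1/2}$. Then $Ay=0$ and $y=O(\sqrt\mu)$, and $y=0$ if $J_{1/2}=\emptyset$.

The vector $z^*:=z-y-q$ satisfies $Az^*=b$ and vanishes outside $J_0$. On $J_0$ it equals $z_0+O(\sigma)$, which is positive for small $\mu$. Hence $z^*\in\mathcal F^*$. □

### 3.3. Summary of the limiting behavior

**Theorem 3.1.** *For $(z,\mu)\in\mathcal N$ with $\mu$ sufficiently small:*

1. *$\operatorname{dist}(z,\mathcal F^*)=\Theta(\sigma)$.*
2. *$a(z,\mu)=\lambda+O(\sigma)$.*
3. *For every $\tau\in(0,1]$ there is a vector $z(\tau)$ with*
$$Az(\tau)=b+\tau\mu r,\qquad z(\tau)=\tau^{\bar\lambda}z\,(e+O(\sigma)),$$
*where the constant does not depend on $\tau$.*

**Proof:** We use the decomposition of Lemma 3.2 and the magnitudes of Lemma 3.1. Note that $z_{1/2}=y_{1/2}+q_{1/2}$ and $z_1=q_1$.

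1. The upper bound follows from $z-z^*=y+q$. For the lower bound, take a coordinate in $J_{1/2}$, or in $J_1$ if $J_{1/2}=\emptyset$. It is $\Theta(\sigma)$ at $z$ and zero on $\mathcal F^*$.

2. The vector $p':=(y/2+q)/z$ satisfies $A(zp')=\mu r$. Its entries are $O(\sigma)$ on $J_0$, are $\frac12+q_j/(2z_j)=\frac12+O(\sigma)$ on $J_{1/2}$, and are $1$ on $J_1$. Thus $p'=\bar\lambda+O(\sigma)$ and $u'+v'=e+O(\sigma)$. Lemma 2.1 gives $\bar a-p'=O(\sigma)$.

3. Take $z(\tau):=z^*+\sqrt\tau\,y+\tau q$, which satisfies the linear equations. We have
$$z_j(\tau)-\tau^{\bar\lambda_j}z_j=\begin{cases}(\sqrt\tau-1)y_j+(\tau-1)q_j=O(\sigma),&j\in J_0,\\ (\tau-\sqrt\tau)q_j=O(\sqrt\tau\,\mu),&j\in J_{1/2},\\ 0,&j\in J_1.\end{cases}$$
Dividing by $\tau^{\bar\lambda_j}z_j$ gives $O(\sigma)$ in each case. □

Part 3 bounds the *relative* error in every coordinate, however small $\tau$ is. By contrast, a Taylor polynomial gives an absolute error bound, and that bound limits how far the smallest variables can be reduced.

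## 4. Predictor–corrector algorithms with a logarithmic predictor

Let $(z,\mu)\in\mathcal N$. The algorithms use two kinds of steps.

**Trial step.** Given $a\in\Re^n$, $h>0$ and $\alpha\in[0,1]$, the *predictor* is
$$\hat z:=z\exp(-h\bar a),\qquad\mu^+:=\mu\exp(-h).\tag{5}$$
It is positive and preserves the weights, since $\hat x\hat s/\mu^+=w$. The *corrector* is the Newton step $z^+:=\hat z(e+p)$, where $p=(u,v)$ solves
$$A(\hat zp)=b+\mu^+r-A\hat z,\qquad u+v=\alpha\,(e/w-e).\tag{6}$$
This system is nonsingular by Lemma 2.1. We obtain $Az^+=b+\mu^+r$ and
$$w^+:=x^+s^+/\mu^+=w+\alpha(e-w)+wuv.\tag{7}$$
The trial is *accepted* if $(z^+,\mu^+)\in\mathcal N$.

**Safe step.** Let $a=a(z,\mu)$, and let $p^c$ solve (3) with $f=0$ and $g=e/w-e$. Put
$$m:=\max\{1,\|p^c\|\},\qquad\theta:=\frac1{6m^2},\qquad\gamma:=\frac1{6m\|\bar a\|},$$
$$z^+:=z\,(e+\theta p^c-\gamma\bar a),\qquad\mu^+:=(1-\gamma)\mu.\tag{8}$$

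**Algorithm 1.** *Input:* $(z^0,1)\in\mathcal N$ and $\delta\in(0,1/2)$.

- **Step 0.** Set $k=0$ and $\mu_0=1$.
- **Step 1.** Compute $a^k=a(z^k,\mu_k)$.
- **Step 2.** Make a trial step with $a^k$, $h_k=\mu_k^{-\delta}$ and $\alpha_k=\mu_k^{1/2-\delta}$.
- **Step 3.** If the trial is accepted, its result is $(z^{k+1},\mu_{k+1})$. Otherwise obtain $(z^{k+1},\mu_{k+1})$ by a safe step from $(z^k,\mu_k)$. Increase $k$ and go to Step 1.

The second algorithm takes its exponents from the last two iterates. Write $t_k:=1+\log(1/\mu_k)$.

**Algorithm 2.** *Input:* $(z^0,1)\in\mathcal N$.

- **Step 0.** Set $k=0$, $\mu_0=1$ and $a^0=e/2$.
- **Step 1.** Make a trial step with $a^k$, $h_k=t_k^{3/2}$ and $\alpha_k=t_k^{-9}$.
- **Step 2.** If the trial is accepted, its result is $(z^{k+1},\mu_{k+1})$, and we set $a^{k+1}=h_k^{-1}\log(x^k/x^{k+1})$. Otherwise obtain $(z^{k+1},\mu_{k+1})$ by a safe step from $(z^k,\mu_k)$, and set $a^{k+1}=a(z^k,\mu_k)$.
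- **Step 3.** Increase $k$ and go to Step 1.

**Remark.** The systems for $a(z,\mu)$ and $p^c$ have the same matrix. An iteration with a rejected trial thus costs two factorizations and three backsolves. With an accepted trial, Algorithm 1 needs two of each, and Algorithm 2 needs one of each. There is no line search.

### 4.1. Polynomiality

**Lemma 4.1.** *The safe step maps $\mathcal N$ into $\mathcal N$, and $1/(6\chi\|\bar a\|)\le\gamma<1/4$.*

**Proof:** Since $\|e/w-e\|\le1$, Lemma 2.1 gives $m\le\chi$. Together with $\|\bar a\|^2\ge n/2$, this proves the bounds on $\gamma$.

Let $p=(u,v):=\theta p^c-\gamma\bar a$. Then $\|p\|\le1/(3m)$, so $z^+>0$. By (4), $Az^+=b+\mu^+r$. Moreover,
$$x^+s^+/\mu-(1-\gamma)e=(1-\gamma-\theta)(w-e)+wuv,$$
where $1-\gamma-\theta>0$ and $\|wuv\|\le\frac34\|p\|^2\le\theta/2$. The norm of the right side is therefore at most $(1-\gamma)/2$. Dividing by $1-\gamma$ completes the proof. □

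**Theorem 4.1 (Polynomiality).** *Both algorithms generate points of $\mathcal N$ with $\mu_{k+1}\le(1-\gamma_*)\mu_k$, where*
$$\gamma_*=\frac1{18(1+2\kappa)\sqrt n}\quad\text{if }r=0,\qquad\gamma_*=\frac1{414(1+2\kappa)(1+4\kappa)K^2n}\quad\text{otherwise}.$$
*Here $K\ge1$ is any number such that $z^*\le Kz^0$ for some $z^*\in\mathcal F^*$. Accuracy $\varepsilon\le1/2$ is thus reached in $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ or $O((1+\kappa)^2K^2n\log(1/\varepsilon))$ iterations, respectively.*

**Proof:** An accepted trial has $h_k\ge1$, so it reduces $\mu$ by more than a safe step would. By Lemma 4.1, it remains to bound $\|\bar a\|$ for $a=a(z,\mu)$. If $r=0$, Lemma 2.1 gives $\|\bar a\|\le\chi\sqrt n$.

In general, $p':=\mu(z^0-z^*)/z$ satisfies $A(zp')=\mu r$. Using $|z^0-z^*|\le Kz^0$, $w\ge e/2$ and Lemma 2.2, we find
$$\|p'\|\le K\mu\|z^0/z\|_1\le2K(x^{\rm T}s^0+s^{\rm T}x^0)\le9(1+4\kappa)K^2n.$$
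Lemma 2.1 now yields
$$\|\bar a\|\le\|p'\|+\chi(\sqrt n+\sqrt2\,\|p'\|)\le23\chi(1+4\kappa)K^2n.$$
Substituting these bounds into Lemma 4.1 gives the stated values of $\gamma_*$. □

### 4.2. Convergence of infinite order

The outcome of a trial step depends on its length $h$ only through the product of $h$ and the error in the exponents.

**Lemma 4.2.** *Consider a trial step from $(z,\mu)\in\mathcal N$, and let $\tau:=\exp(-h)$ and $\eta:=h\|a-\lambda\|$. If $\alpha+\sigma+\eta$ is sufficiently small, then $z^+>0$ and*
$$\|w^+-e\|\le\frac{1-\alpha}2+O\big((\alpha+\sigma+\eta)^2\big),\tag{9}$$
$$z^+=\tau^{\bar\lambda}z\,\big(e+O(\alpha+\sigma+\eta^2)\big).\tag{10}$$
*The threshold and the constants do not depend on $h$.*

**Proof:** Let $\xi:=h(a-\lambda)$, so that $\|\xi\|=\eta$. By (5),
$$\hat z=\tau^{\bar\lambda}z\,(\exp(-\xi),\exp(\xi)).$$
Take $z(\tau)$ from Theorem 3.1, and define $p'=(u',v')$ by $z(\tau)=\hat z(e+p')$. Then
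$$e+u'=\exp(\xi)(e+O(\sigma)),\qquad e+v'=\exp(-\xi)(e+O(\sigma)).$$
Hence $p'=O(\sigma+\eta)$. The terms linear in $\xi$ cancel in the sum, so $u'+v'=O(\sigma+\eta^2)$.

Both $p$ and $p'$ satisfy the first equation of (6). We apply Lemma 2.1 at $(\hat z,\mu^+)$, whose weight vector is $w$, and obtain
$$\|p-p'\|\le\chi\,\|\alpha(e/w-e)-u'-v'\|=O(\alpha+\sigma+\eta^2).$$
It follows that $p=O(\alpha+\sigma+\eta)$. This gives $z^+>0$, and (9) follows from (7). Finally, $z^+=z(\tau)+\hat z(p-p')$ gives (10). □

We can now prove the main theorem. Put $d_k:=\operatorname{dist}(z^k,\mathcal F^*)$, and let $\sigma_k$ be the value of $\sigma$ at $\mu_k$.

**Theorem 4.2.** *Assume (2) and $\mathcal F^*\ne\emptyset$. Let $\rho:=2\delta$ if there is no strictly complementary solution, and $\rho:=\delta$ otherwise. For Algorithm 1 there are $k_0$ and $c>0$, depending on the problem, $z^0$ and $\delta$, such that the following hold.*

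1. *For all $k\ge k_0$, the trial is accepted and*
$$\mu_{k+1}=\mu_k\exp(-\mu_k^{-\delta}).$$
2. *The iterates converge to a solution $z^\infty$ that is positive on $J_0$, and*
$$d_{k+1}\le\|z^{k+1}-z^\infty\|\le\exp(-c\,d_k^{-\rho})\qquad(k\ge k_0).$$
3. *Every accuracy $\varepsilon\in(0,1)$ is reached within $k_0+\log^*(1/\varepsilon)$ iterations.*

*In particular, $\mu_k$, $d_k$ and $\|z^k-z^\infty\|$ all tend to zero with infinite Q-order.*

**Proof:** By Theorem 4.1, $\mu_k\to0$, and so $\alpha_k\to0$.

1. We have $\sigma_k\le\sqrt{\mu_k}\le\alpha_k$. By Theorem 3.1,
$$\eta_k:=h_k\|a^k-\lambda\|=O(\mu_k^{-\delta}\sigma_k)=O(\alpha_k).$$
For large $k$, Lemma 4.2 gives $z^+>0$ and
$$\|w^+-e\|\le\tfrac12-\tfrac12\alpha_k+O(\alpha_k^2)\le\tfrac12.$$
Hence the trial is accepted.

2. By (10), the coordinates in $J_0$ change by $O(\alpha_k)$ in iteration $k$. The other coordinates of $z^k$ and $z^{k+1}$ are $O(\sqrt{\mu_k})$. Thus $z^{k+1}-z^k=O(\alpha_k)$. By part 1, $\alpha_{k+1}\le\alpha_k/2$ for large $k$. The iterates therefore converge, and $z^k-z^\infty=O(\alpha_k)$. By Theorem 3.1 and Lemma 3.1, the limit is a solution and is positive on $J_0$.

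Since $\mu_k^{-\delta}=\sigma_k^{-\rho}$, we get
$$\|z^{k+1}-z^\infty\|=O(\mu_{k+1}^{1/2-\delta})=O\big(\exp(-(\tfrac12-\delta)\sigma_k^{-\rho})\big).$$
Now use $\sigma_k=\Theta(d_k)$, and absorb the constant factor by decreasing $c$ and increasing $k_0$.

3. Let $\ell_k:=\frac\delta2\log(1/\mu_k)$. By part 1, $\ell_{k+1}\ge\frac\delta2\exp(2\ell_k)$. Increase $k_0$ so that $\exp(\ell_{k_0})\ge2/\delta$. Then $\ell_{k_0}\ge1$, and $\ell_{k+1}\ge\exp(\ell_k)$ for $k\ge k_0$. After $\log^*(1/\varepsilon)$ further iterations, $1/\mu_k\ge\ell_k\ge1/\varepsilon$.

The statement on Q-orders follows from parts 1 and 2 and from $d_k\le\|z^k-z^\infty\|$. □

### 4.3. One linear system per iteration

Estimate (10) shows that an accepted trial reveals the exponents more accurately than they were known before. Algorithm 2 exploits this.

**Theorem 4.3.** *Assume (2) and $\mathcal F^*\ne\emptyset$. For all sufficiently large $k$, iteration $k$ of Algorithm 2 solves exactly one linear system, and*
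$$t_{k+1}=t_k+t_k^{3/2},\qquad d_{k+1}\le\exp\big(-c\log^{3/2}(1/d_k)\big),$$
*where $c>0$ depends on the problem and on $z^0$. Thus $\mu_k$ and $d_k$ tend to zero with infinite Q-order. As $\varepsilon\downarrow0$, accuracy $\varepsilon$ is reached with $O(\log\log\log(1/\varepsilon))$ linear systems.*

**Proof:** By Theorem 4.1, $t_k\to\infty$. For large $k$ we have
$$\sigma_k\le\exp((1-t_k)/2)\le t_k^{-9}=\alpha_k.$$
Call an index $k$ *good* if $\eta_k:=t_k^{3/2}\|a^k-\lambda\|\le t_k^{-5}$.

Let $k$ be large and good. By Lemma 4.2, $z^+>0$ and
$$\|w^+-e\|\le\tfrac12-\tfrac12t_k^{-9}+O(t_k^{-10})\le\tfrac12,$$
so the trial is accepted. Taking logarithms in (10) gives
$$\log(x^k/x^{k+1})=h_k\lambda+O(t_k^{-9}).$$
Since $t_{k+1}=t_k+t_k^{3/2}\le2t_k^{3/2}$, it follows that
$$a^{k+1}-\lambda=O(t_k^{-21/2})=O(t_{k+1}^{-7}).$$
Hence $\eta_{k+1}=O(t_{k+1}^{-11/2})$, and $k+1$ is good as well.

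Now let $k$ be large and suppose that its trial is rejected. Then $a^{k+1}-\lambda=O(\sigma_k)$ by Theorem 3.1, and $t_{k+1}\le t_k+1$ by Lemma 4.1. Since $\sigma_k$ is exponentially small in $t_k$, the index $k+1$ is good. By the previous paragraph, no later trial is rejected.

So only finitely many trials are rejected, which proves the claims on the linear systems per iteration and on $t_{k+1}$. Theorem 3.1 gives $\log(1/d_k)=\Theta(t_k)$, and the bound on $d_{k+1}$ follows. Finally, $\log t_k$ eventually grows by a factor of at least $3/2$ per iteration, which gives the count. □

### 4.4. Limits of the predictor

The restriction $\delta<1/2$ cannot be relaxed beyond its endpoint, and no other choice of step lengths removes the term $\log^*(1/\varepsilon)$.

**Proposition 4.1.** *Consider the monotone LCP with $n=2$ and equations*
$$s_1+s_2=x_1,\qquad x_2-x_1=1,$$
*with feasible starting point $x^0=(1,2)$, $s^0=(\frac12,\frac12)$. For small $\mu$, every accepted trial step with $a=a(z,\mu)$ has $h=O(\mu^{-1/2})$, whatever $\alpha\in[0,1]$ is. Consequently, any given infinite sequence of such steps and safe steps needs at least $\log^*(1/\varepsilon)-O(1)$ steps to reach accuracy $\varepsilon$, where the last constant may depend on the sequence.*

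**Proof:** On the kernel of $A$ we have $u^{\rm T}v=u_1^2$, so the problem is monotone. Its only solution is $x=(0,1)$, $s=0$, and hence $\lambda=(\frac12,0)$. Equation (4) contains the relation $x_2a_2=x_1a_1$. Since $a_1\to1/2$, $x_1=\Theta(\sqrt\mu)$ and $x_2=\Theta(1)$, we get $a_2=\Theta(\sqrt\mu)$.

In an accepted trial, $e+u$ and $e+v$ are positive. Their sum is at most $3e$ by (6), and their product is $w^+/w\ge e/3$. Thus both lie between $e/9$ and $3e$. Applying Lemma 3.1 to $z$ and $z^+$, we obtain
$$\exp(-ha_2)=\hat x_2/x_2=\Theta(x_2^+/x_2)=\Theta(1).$$
This proves $h=O(\mu^{-1/2})$.

A safe step increases $t_k$ by less than one. So, once $t_k$ is large, every step satisfies $t_{k+1}\le t_k+O(\exp(t_k/2))\le\exp(t_k)$. The lower bound follows. □

**Remark.** No continuous semialgebraic iteration map from $\mathcal N$ to $\mathcal N$ can have infinite order. Indeed, $\{(z,\mu)\in\mathcal N\mid\mu\ge\nu\}$ is compact by Lemma 2.2. The least value $\phi(\nu)$ of $\mu^+$ on this set is therefore a positive semialgebraic function of $\nu\in(0,1]$. A semialgebraic function of one variable grows at most polynomially at infinity [1, Proposition 2.6.1]. Hence $\phi(\nu)\ge\nu^p$ for some $p$ and all small $\nu$. This explains the role of the exponential in (5).

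## 5. Subjects of future research

Algorithm 2 uses fewer linear systems per iteration than Algorithm 1, but asymptotically more in total. We do not know whether a rate like that of Theorem 4.2 can hold at every iteration with a single linear system per iteration and no estimate of the partition. We have not bounded $k_0$ in terms of condition numbers of the problem. It also remains to study the logarithmic predictor in finite precision, where only the first few long steps can be observed.
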